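# The Offline-Data Cost of Classifier-Based Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequential tests of Hsu and Shekhar, each hypothesis is known only through $N$ offline samples, and the test stream is seen only through a classifier trained on them. Replacing observations by labels can delay the decision. We ask whether it also raises the amount of offline data required when the stream is unlimited, and whether more output labels remove that cost.

For polynomial thresholds of degree less than $d$ in the plane, at a fixed separability margin, a test that sees the raw stream needs only $\Theta(\sqrt d)$ offline samples and $O(d)$ stream samples. A classifier-based test with fewer than $(d-1)/2$ offline samples per hypothesis is no better than a coin flip in the worst case. This holds for every fixed number of labels, every training procedure and every stopping rule. No classifier family has a larger gap than this quadratic one.

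For the family of all classifiers on $k$ symbols, we show that the offline sample complexity with $K$ labels is $\Theta(\max\{\sqrt k,\min\{k^{2/3},k/K\}\})$. We also obtain the largest possible separation between identity testing and two-sample testing over a VC class.

## 1 Introduction

Testing hypotheses that are specified through training data goes back to Gutman [2]. Hsu and Shekhar [1] recently proposed a nonparametric sequential method for this problem. They train a classifier on the offline data, apply it to each new observation, and bet on the resulting labels. If the classifier is *separable*, meaning that the correct label is the most likely one under each hypothesis, their test has level $\alpha$ and power one. At a fixed margin, empirical risk minimization (ERM) over a family of VC dimension $d$ finds such a classifier from $O(d)$ offline samples.

The two kinds of data play different roles here. A sequential test can always wait for more observations, but it cannot enlarge its offline dataset. This suggests the following question.

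> *Does passing the stream through a classifier cost offline data, in a way that neither waiting longer nor adding output labels can repair?*

The lower bound on $N$ in [1, Section 3.2.1] does not address this, because its argument applies equally to tests that see the raw stream.

The closest earlier work concerns likelihood-free testing. Gerber and Polyanskiy [3] showed that on $k$ symbols a long test sample lowers the offline requirement to $\Theta(\sqrt k)$, the identity-testing rate [5]. The two-sample rate is $\Theta(k^{2/3})$ [6]. Kumar, Pote and Scarlett [7] treat offline samples of unequal sizes. Gerber, Han and Polyanskiy [4] nearly attain the optimal rates with classifiers, but their classifier for long test samples is trained partly on the test sample itself. The framework of [1] excludes this.

For distances defined by a class of sets, unions of $k$ intervals have identity and two-sample complexities $\sqrt k$ and $k^{4/5}$ [8]. For unions of rectangles the two-sample exponent is $6/7$ [9]. Bun, Desai and Ferreira Pinto Jr. [10] study identity testing for general classes. To our knowledge, no earlier work establishes a quadratic offline cost or determines how the cost depends on the number of labels. Table 1 summarizes our answers.

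| Classifier family | Raw stream | Classifier with $K\ge2$ labels |
|---|---|---|
| Any family of VC dimension $d$ | $\Omega(\sqrt d)$ (standard) | $O(d)$ [1] |
| Polynomial thresholds | $\Theta(\sqrt d)$ (this paper) | $\Theta(d)$ for every $K$ (this paper) |
| All classifiers on $k$ symbols | $\Theta(\sqrt k)$ [3] | $\Theta(\max\{\sqrt k,\min\{k^{2/3},k/K\}\})$ (this paper) |

*Table 1: Offline sample complexity at a fixed margin, with an unlimited stream.*

The main difficulty in the lower bounds is that an unlimited stream reveals the label probabilities exactly. These are $K$ real numbers, produced by a classifier chosen after seeing the offline data, so counting bits gives no bound. We handle this by randomizing some masses of the stream distribution. Small shifts of those masses then imitate the effect that the test is trying to detect.

**Organization.** Section 2 defines the two kinds of tests. Section 3 states the results, and Section 4 derives two consequences. The main proofs are in the appendices.

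## 2 Problem Formulation

Let $\mathcal X$ be countable, and let $\mathcal G$ be a family of maps $\mathcal X\to\{0,1\}$. We use the separability condition of [1] with one alternative and an explicit margin:

$$
\mathcal P_{\rm sep}(\Delta)=\bigl\{(P_0,P_1):\ \exists g\in\mathcal G\ \text{ with }\ P_\theta(g=\theta)-P_\theta(g\neq\theta)\ge\Delta\ \text{ for }\theta=0,1\bigr\}.
$$

We fix $\Delta\in(0,1/10]$. The constants $c,C$, and those in asymptotic notation, depend only on $\Delta$.

The offline dataset $D$ contains $N$ i.i.d. samples from each of $P_0$ and $P_1$. The stream $X_1,X_2,\ldots$ is i.i.d. from $Q=P_\theta$. A test may use an independent random seed $\omega$, and it rejects $H_0:\theta=0$ by stopping.

- A **raw-stream test** is a stopping time $\tau$ for the filtration $\sigma(D,\omega,X_1,\ldots,X_t)$.
- A **$K$-label test** first computes a classifier $g$ from $(D,\omega)$. It then uses a stopping time for $\sigma(D,\omega,Y_1,\ldots,Y_t)$, where $Y_t$ is the label given to $X_t$.

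The trained classifier need not belong to $\mathcal G$, and it may be randomized. We write its output as a probability vector $g(x)\in\mathbb R^K$, from which the label is drawn independently at each step. The tests of [1] use a deterministic classifier with one label per hypothesis.

A test is **reliable** if every $\mathbf P\in\mathcal P_{\rm sep}(\Delta)$ satisfies

$$
\mathbb P_{\mathbf P,0}(\tau<\infty)\le 1/3,\qquad \mathbb P_{\mathbf P,1}(\tau<\infty)\ge 2/3.
$$

These probabilities include the randomness of $D$. Let $N_{\rm raw}$ and $N_K$ be the smallest $N\ge1$ for which a reliable raw-stream test and a reliable $K$-label test exist, respectively.

**Remark 2.1 (Relation to power one).** The procedure of [1] has level $\alpha$ and power one on a training event of probability $1-\delta$, so it is reliable when $\alpha+\delta\le1/3$. Some failure probability must be allowed. If $P$ and $P'$ have the same support, the laws of $D$ under $(P,P')$ and $(P',P)$ are mutually absolutely continuous. With the stream drawn from $P$, power one under $(P',P)$ then forces type-I error one under $(P,P')$.

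## 3 Main Results

### 3.1 The largest possible cost

Standard arguments, recalled in Appendix B, show that the cost is at most quadratic.

**Proposition 3.1.** *If $\mathcal G$ has VC dimension $d\ge1$, then for every $K\ge2$,*

$$
c\sqrt d\ \le\ N_{\rm raw}\ \le\ N_K\ \le\ N_2\ \le\ Cd .
$$

One family attains both ends of this chain. Take $\mathcal X=\mathbb Z^2$. For a real polynomial $a$ of degree less than $d$, put

$$
g_a(u,z)=\mathbf 1\{z>a(u)\},\qquad \mathcal G_d=\{g_a,\ 1-g_a:\ \deg a<d\}.
$$

The class $\{g_a\}$ has VC dimension $d$ [11], so the VC dimension of $\mathcal G_d$ lies between $d$ and $2d+1$.

**Theorem 3.2 (Quadratic gap).** *Let $\mathcal G=\mathcal G_d$.*

1. *There is a reliable raw-stream test that uses $O(\sqrt d)$ offline samples and reads $O(d)$ stream samples.*
2. *If $2N\le d-2$, then for every finite $K$, every $K$-label test satisfies*

$$
\sup_{\mathbf P\in\mathcal P_{\rm sep}(\Delta)}\mathbb P_{\mathbf P,0}(\tau<\infty)+\sup_{\mathbf P\in\mathcal P_{\rm sep}(\Delta)}\mathbb P_{\mathbf P,1}(\tau=\infty)\ \ge\ 1 .
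$$

*Hence $N_{\rm raw}=\Theta(\sqrt d)$, while $N_K=\Theta(d)$ uniformly in $K\ge2$.*

The two parts are proved in Appendices C and D. The proof of part 2 works for every $\Delta<1$, so the obstruction persists when $\mathcal G_d$ contains an almost perfect classifier. For this family, the ERM sample size of [1] is optimal in $d$ among all classifier-based tests, yet it is the square of what the testing problem requires.

The test in part 1 reverses the roles of the two datasets. It learns a partition into $O(d)$ cells from the stream, and then evaluates the offline data on those cells. The construction follows the random-sampling and low-crossing partitions of computational geometry [12, 13].

For part 2, we place the distributions along a random polynomial with very large coefficients. As in Shamir's secret sharing [14], fewer than $d$ points do not reveal on which side of the curve they lie. We show that this remains true when every other point leaks a bounded amount of information. This is a form of local leakage resilience [15], which we prove by a pairwise-correlation argument in the style of statistical-query bounds [16]. A small mass of decoy points reduces the exact label probabilities to such leakage.

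### 3.2 The role of the number of labels

On a finite alphabet, sufficiently many labels reproduce the raw stream. The next result determines how quickly the cost disappears for the unrestricted family.

**Theorem 3.3 (Labels versus offline samples).** *Let $|\mathcal X|=k\ge2$, and let $\mathcal G$ contain all maps $\mathcal X\to\{0,1\}$. For every $K\ge2$,*

$$
N_K=\Theta\Bigl(\max\bigl\{\sqrt k,\ \min\{k^{2/3},\,k/K\}\bigr\}\Bigr).
$$

The proof is in Appendix E. Up to constants, there are three regimes:

1. For $K\le k^{1/3}$, additional labels give no saving.
2. For $k^{1/3}\le K\le\sqrt k$, labels and offline samples trade off as $NK\asymp k$.
3. For $K\ge\sqrt k$, labels are as useful as raw observations.

## 4 Extensions

### 4.1 Classifying blocks of observations

The cost in Theorem 3.2 comes from labelling observations one at a time. Labelling blocks removes it and retains the guarantee of [1].

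**Corollary 4.1.** *Let $\mathcal G=\mathcal G_d$ and $\alpha,\delta\in(0,1/2)$. There is a test using $O(\sqrt d\log(1/\delta))$ offline samples with the following property for every pair in $\mathcal P_{\rm sep}(\Delta)$. With probability at least $1-\delta$ over $D$, it has conditional level $\alpha$, conditional power one, and conditional expected stopping time $O(d\log(1/\delta)\log(1/\alpha))$ under the alternative.*

*Proof.* A majority vote over $O(\log(1/\delta))$ independent copies of the test in Theorem 3.2(1) has both errors at most $\delta/6$. Given $D$, this vote is a randomized binary classifier of blocks of $O(d\log(1/\delta))$ observations. By Markov's inequality, both of its conditional errors are at most $1/3$ with probability at least $1-\delta$. It is then separable with margin $1/3$.

Apply the stopping rule of [1, Section 3.1] to the labels of successive blocks. At this margin, that rule has level $\alpha$, power one, and expected length $O(\log(1/\alpha))$. ∎

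### 4.2 Identity testing versus two-sample testing

Call $P$ and $Q$ *far* if $P(g=0)-Q(g=0)\ge\Delta$ for some $g\in\mathcal G_d$.

**Corollary 4.2.** *Distinguishing $P=Q$ from $P$ far from $Q$ takes $\Theta(\sqrt d)$ samples when $Q$ is known. It takes $\Theta(d)$ samples from each distribution when both are unknown and the sample sizes are equal.*

*Proof.* The test in Appendix C uses only farness, and its samples from $Q$ can be simulated when $Q$ is known. The construction in Appendix B gives the matching lower bound.

For two-sample testing, Fact A.1 gives the upper bound. In Appendix D, datasets from $(Q,Q)$ and $(Q,Q')$ differ, up to negligible error, only in the law of the index tuple $I$. By Lemma D.1 they are indistinguishable when $2N\le d-2$. ∎

## 5 Conclusion and Future Work

A classifier trained offline can square the offline sample complexity of a sequential test. No number of labels that depends only on the VC dimension prevents this.

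We have not determined the optimal dependence on $\Delta$, or the tradeoff for blocks shorter than $d$. The test in Theorem 3.2(1) is obtained through minimax and compactness arguments, and we do not claim that it is computationally efficient.

## A Additional Background

**Fact A.1 (VC inequality [17]).** Suppose a class $\mathcal U$ of sets has at most $S(n)$ traces on any $n$ points. Then the empirical distribution $\hat Q$ of $n$ samples satisfies

$$
\mathbb E\sup_{U\in\mathcal U}|\hat Q(U)-Q(U)|\le2\sqrt{2\log(2S(n))/n}.
$$

For VC dimension $d\le n$, one may take $S(n)=(en/d)^d$.

**Fact A.2 (Unequal sample sizes [18]).** On $r$ symbols, one can distinguish $P=Q$ from $\mathrm{TV}(P,Q)\ge\Delta/2$ with errors at most $0.05$, using $O(\sqrt r)$ samples from $P$ and $O(r)$ samples from $Q$.

**Fact A.3 ([4, Proposition 2], at fixed $\Delta$).** Let $\mathrm{TV}(P_0,P_1)\ge\Delta$ on $k$ symbols. Take $\mathrm{Poisson}(n)$ samples from each, where $n\ge Ck^{2/3}$. Let $S$ contain the symbols seen more often under $P_1$, with ties broken by fair coins. With probability at least $0.99$,

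$$
P_1(S)-P_0(S)\ge c\min\{n/k,1\}.
$$

**The view of a test.** The labels seen by a $K$-label test are conditionally i.i.d. with law $gQ=\sum_xQ(x)g(x)$. Its conditional probability of stopping is therefore a function of the *view* $(D,\omega,gQ)$. In any two scenarios, the stopping probabilities differ by at most the total variation distance between the laws of the views.

## B Proof of Proposition 3.1

The middle inequalities follow by simulation. The last is the ERM bound of [1]. For $N=Cd$, Fact A.1 makes all empirical class probabilities accurate to $\Delta/8$ with probability at least $0.9$. The classifier with the largest empirical margin then has true margin at least $\Delta/2$, and a majority vote over sufficiently many labels is reliable.

For the first inequality, assume $d\ge6$. Take a shattered set whose size $d'\ge d/2$ is divisible by $6$. Let $Q$ be uniform on it, and let $Q'$ be uniform on a random half. A set consisting of two thirds of that half has masses $1/3$ and $2/3$ under $Q$ and $Q'$. Thus both $(Q,Q')$ and $(Q',Q)$ lie in $\mathcal P_{\rm sep}(1/3)$.

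Draw the stream from $Q$ in both cases. Given that no symbol repeats, an $N$-sample from either $Q$ or the random $Q'$ is a uniform tuple of distinct symbols. Repeats have probability at most $N^2/d'$. The two scenarios are therefore within total variation $2N^2/d'$, and reliability requires this to be at least $1/3$. ∎

## C Proof of Theorem 3.2(1)

We first work on a finite set $S\subset\mathbb Z^2$, with bounds independent of $S$. Let $\mathcal A$ be a finite set of polynomials representing every restriction of a $g_a$ to $S$. Put $s=\lceil640/\Delta\rceil$.

**Step 1: The partition.** Take $\mathbf a=(a_1,\ldots,a_s)\in\mathcal A^s$. The real roots of the nonzero differences $a_i-a_j$ divide the $u$-axis into at most $s^2d$ *pieces*, each a point or an open interval. Every difference has constant sign on each piece.

Put two points of $S$ in the same *cell* if their first coordinates lie in the same piece and all the $g_{a_i}$ agree on them. The polynomials have a fixed order on each piece, so there are at most $r=(s+1)s^2d$ cells. Let $U(\mathbf a,a_0)$ be the union of the cells on which $g_{a_0}$ is not constant.

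**Lemma C.1.** *For every distribution $\hat Q$ on $S$, there is a distribution $\mu$ on $\mathcal A^s$ such that*

$$
\mathbb E_{\mathbf a\sim\mu}\,\hat Q\bigl(U(\mathbf a,a_0)\bigr)\le\frac8{s+1}\qquad\text{for all }a_0\in\mathcal A.
$$

We prove the lemma in Section C.1.

**Step 2: Uniform convergence.** Let $\mathcal U$ consist of all unions of cells of any one such partition. On $n\ge s^2d$ points, a trace of $\mathcal U$ is determined by three choices: the traces of the $s$ thresholds, a division of the points into at most $s^2d$ groups consecutive in $u$, and a selection of cells. The number of traces is thus at most

$$
(en/d)^{sd}\,(en/d)^{s^2d}\,2^r .
$$

Take $n=Cd$ with $C$ large, and let $\hat Q$ be the empirical distribution of the first $n$ stream samples. By Fact A.1, with probability at least $0.95$,

$$
\sup_{U\in\mathcal U}|\hat Q(U)-Q(U)|\le\Delta/4. \tag{1}
$$

**Step 3: The test.** Draw $\mathbf a$ from the distribution that Lemma C.1 assigns to $\hat Q$. Apply Fact A.2 to the cell indices of the offline sample from $P_0$ and of fresh stream samples. Stop if it reports a difference, and otherwise never stop. This uses $O(\sqrt d)$ offline samples and $O(d)$ stream samples. Its type-I error is at most $0.05$.

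Under the alternative, some $g\in\{g_{a_0},1-g_{a_0}\}$ satisfies $P_0(g=0)-Q(g=0)\ge\Delta$. Write $U=U(\mathbf a,a_0)$. By Markov's inequality, $\hat Q(U)\le\Delta/4$ with probability at least $0.95$. Together with (1), this gives $Q(U)\le\Delta/2$.

Let $H$ be the union of the cells that meet $\{g=0\}$. Since $\{g=0\}\subseteq H\subseteq\{g=0\}\cup U$,

$$
P_0(H)-Q(H)\ge\Delta-Q(U)\ge\Delta/2 .
$$

By Fact A.2, the power is at least $0.85$.

**Step 4: Passing to $\mathbb Z^2$.** Let $S$ run through boxes increasing to $\mathbb Z^2$. Each test is a $[0,1]$-valued function of a fixed number of samples, and there are countably many possible inputs. A diagonal subsequence therefore converges pointwise.

The limit test satisfies the same error bounds for finitely supported distributions. Any distribution is a total variation limit of finitely supported ones with the same probability of $\{g=0\}$. Hence the bounds hold for all pairs. ∎

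### C.1 Proof of Lemma C.1

By the minimax theorem for finite games, it suffices to prove the bound when $a_0$ is drawn from an arbitrary known distribution. Draw $a_1,\ldots,a_s$ independently from that distribution.

Fix $x=(u,z)\in S$. Call $j\in\{0,\ldots,s\}$ *bad* if $g_{a_j}$ is not constant on the cell of $x$ in the partition built from the other $s$ polynomials. By exchangeability, it suffices to show that at most eight indices are bad.

Consider a bad $j$ with $g_{a_j}(x)=0$. The cell contains a witness $(u_j,z_j)$ with $z_j>a_j(u_j)$. Every other $i$ with $g_{a_i}(x)=0$ also has $g_{a_i}(u_j,z_j)=0$, so

$$
a_i(u_j)\ge z_j>a_j(u_j).
$$

Suppose three such bad indices $i,j,l$ have $u\le u_i\le u_j\le u_l$. Then $a_i-a_j$ is negative at $u_i$ and positive at $u_j$. But $[u,u_l]$ lies in one piece of the partition that omits $a_l$, and $a_i-a_j$ has constant sign there. This is a contradiction.

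So at most two of these indices have witnesses with $u_j\ge u$. Likewise, at most two have $u_j\le u$. The same argument with reversed inequalities bounds the bad indices with $g_{a_j}(x)=1$ by four. ∎

## D Proof of Theorem 3.2(2)

Fix a $K$-label test with $2N\le d-2$.

**Step 1: The instances.** Let $m\ge4$ be a perfect square, and let $M\ge m^2$ and $A\ge1$ be integers. We let $A\to\infty$, then $M\to\infty$, and finally $m\to\infty$. A quantity is *negligible* if it vanishes in this iterated limit.

Put $m'=3Km^3(2m^2)^d$. Draw the following independently:

- a polynomial $a(u)=A\sum_{j<d}\gamma_j(u/M)^j$, with i.i.d. standard Gaussian $\gamma_j$;
- positions $u_1,\ldots,u_m$, uniform on $[M]=\{1,\ldots,M\}$;
- decoys $y_1,\ldots,y_{m'}$, from the uniform law $\nu$ on the box $B=[M]\times\{-mA,\ldots,mA\}$;
- weights $w_1,\ldots,w_{m'}$, uniform on $[0,1]$.

For $\xi\in\{0,1\}^m$, define

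$$
x_i=\bigl(u_i,\ \lfloor a(u_i)\rfloor+\xi_i\bigr),\qquad\text{so that }g_a(x_i)=\xi_i .
$$

The following lemma, proved in Section D.1, says that bounded leakage does not reveal $\xi$.

**Lemma D.1.** *Let $I$ be a tuple of at most $d-2$ distinct indices, and let $\Lambda$ be a function with values in a set of size $R$. For every $\xi$, the law of*

$$
\bigl(x_I,\ (\Lambda(x_I,x_i))_{i\notin I}\bigr)
$$

*is within total variation $d^2/M+mR\sqrt{d/M}+o(1)$ of its law for $\xi=0$. Here $o(1)\to0$ as $A\to\infty$ with $d,m,M,R$ fixed, uniformly in $\Lambda$.*

Now take $\xi_i=1$ exactly when $i\le\sqrt m$, and set

$$
Q\ \propto\ \sum_{i\le m}\delta_{x_i}+\frac1{m'}\sum_{j\le m'}w_j\delta_{y_j},\qquad Q'=\frac1{\sqrt m}\sum_{i\le\sqrt m}\delta_{x_i}.
$$

Then $Q(g_a=1)\le(\sqrt m+1)/m$ and $Q'(g_a=1)=1$. For large $m$, both $(Q,Q')$ and $(Q',Q)$ belong to $\mathcal P_{\rm sep}(\Delta)$.

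The null scenario uses the first pair, and the alternative scenario uses the second. The stream has law $Q$ in both. It suffices to show that the two views are at negligible total variation distance.

**Step 2: The offline data.** A draw from $Q$ comes from the decoy component with probability at most $1/m$. Otherwise it is $x_i$ for a uniform index $i$. The $2N$ sampled indices are distinct except with probability at most $2N^2/\sqrt m$.

Up to negligible error, we may therefore take $D=x_I$, where $I$ is a tuple of $2N$ distinct indices independent of everything drawn in Step 1. The two scenarios now differ only in the law of $I$.

Fix $I$. The classifier $g$ is a function of $(x_I,\omega)$, so it is independent of the decoys and their weights. Moreover, $gQ=V/\|V\|_1$, where

$$
V=\sum_{i\le m}g(x_i)+\frac1{m'}\sum_{j\le m'}w_j\,g(y_j).
$$

**Step 3: The decoys represent the unseen points.** Let $F$ be the set of $x$ for which $g(x)$ cannot be written as $\sum_jc_jg(y_j)$ with all $|c_j|\le1$.

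Among any $m'+1$ vectors in $\mathbb R^K$, choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. (This is the barycentric spanner of [19].) So at most $K$ of the vectors fail to be such a combination of the others. Applying this to the decoys and one more draw from $\nu$, exchangeability gives

$$
\mathbb E\,\nu(F)\le K/(m'+1). \tag{2}
$$

We transfer this bound to $x_i$ for $i\notin I$. Write $t_j=u_j/M$ and $v(t)=(1,t,\ldots,t^{d-1})$. Call $i$ *isolated* if $|t_i-t_j|\ge m^{-2}$ for all $j\in I$. This fails with probability at most $3d/m^2$. By Chebyshev's inequality, $\mathbb P(x_i\notin B)\le4d/m^2$.

Given $u_i$ and $(u_j,a(u_j))_{j\in I}$, the value $a(u_i)$ is Gaussian with standard deviation

$$
A\cdot\operatorname{dist}\bigl(v(t_i),\ \operatorname{span}\{v(t_j):j\in I\}\bigr).
$$

The coefficient vector of $\prod_{j\in I}(t-t_j)$ is orthogonal to this span and has norm at most $2^d$. For isolated $i$, its inner product with $v(t_i)$ has absolute value at least $m^{-2d}$. The standard deviation is thus at least $A(2m^2)^{-d}$. Each value of $\lfloor a(u_i)\rfloor$ then has conditional probability at most $(2m^2)^d/A$.

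The set $F$ is determined by $x_I$, $\omega$ and the decoys, and $u_i$ is uniform and independent of these. Since $|B|\le3mAM$, (2) gives

$$
\mathbb P(x_i\in F\cap B,\ i\text{ isolated})\le3m(2m^2)^d\,\mathbb E\,\nu(F)\le m^{-2}.
$$

By a union bound, all $x_i$ with $i\notin I$ avoid $F$, except with probability at most $(7d+1)/m$.

**Step 4: Rounding.** For $x\notin F$, let $c(x)\in[-1,1]^{m'}$ be the coefficient vector of least Euclidean norm that represents $g(x)$. Put $c=0$ on $F$. Round each coordinate of $c(x)$ to the nearest multiple of $\eta=(mm')^{-2}$, and call the result $\tilde c(x)$.

On the event from Step 3,

$$
V=\sum_{i\in I}g(x_i)+\frac1{m'}\sum_j\Bigl(w_j+m'\sum_{i\notin I}c_j(x_i)\Bigr)g(y_j).
$$

Define $\tilde V$ by the same formula with $\tilde c$ in place of $c$. Given everything except the weights, this replacement shifts each of $m'$ independent uniform variables by at most $m'm\eta$. It changes their joint law by at most $(m')^2m\eta=1/m$ in total variation. Thus replacing $V$ by $\tilde V$ has a negligible effect on the view.

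**Step 5: Conclusion.** The vector $\tilde c(x)$ lies in a set of size $R=(2/\eta+1)^{m'}$, which does not depend on $M$ or $A$. Condition on $\omega$, the decoys and the weights. Then $\tilde c(x_i)$ has the form $\Lambda(x_I,x_i)$, and $\tilde V$ is a function of $x_I$ and these values.

By Lemma D.1, the law of $(x_I,\omega,\tilde V)$ is negligibly far from its law for $\xi=0$. For $\xi=0$ the points $x_i$ are exchangeable, so that law does not depend on $I$. Both scenarios are therefore negligibly far from one common law. ∎

### D.1 Proof of Lemma D.1

For every fixed polynomial $e$ of degree less than $d$, the laws of $a$ and $a+e$ are at total variation distance $o(1)$ as $A\to\infty$. We use this for finitely many polynomials $e$, none of which depends on $A$ or $\Lambda$.

The positions $u_I$ are distinct except with probability at most $d^2/M$. Condition on distinct values. Choose $b$ of degree less than $d$ with $b(u_i)=\xi_i$ for $i\in I$, and replace $a$ by $a-b$ at cost $o(1)$. The points $x_I$ now coincide with those for $\xi=0$. The other points become

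$$
\bigl(u_i,\ \lfloor a(u_i)+s_i(u_i)\rfloor\bigr),\qquad s_i=\xi_i-b .
$$

Given $a$, the values $\Lambda(x_I,x_i)$ for $i\notin I$ are independent. Fix such an $i$ and a possible value $\ell$, and define

$$
f_u(t)=\mathbf 1\{\Lambda(x_I,(u,\lfloor t\rfloor))=\ell\},\qquad h_u=f_u\bigl(a(u)+s_i(u)\bigr)-f_u\bigl(a(u)\bigr).
$$

The conditional probability of the value $\ell$ differs from its counterpart for $\xi=0$ by $\bar h=M^{-1}\sum_{u\in[M]}h_u$.

Take $u,u'\in[M]$ with $u\notin u_I\cup\{u'\}$. Since $|I|+2\le d$, some polynomial $e$ of degree less than $d$ vanishes on $u_I\cup\{u'\}$ and has $e(u)=s_i(u)$. Adding $e$ to $a$ changes neither $x_I$ nor $h_{u'}$. The function $\Phi(a)=f_u(a(u))\,h_{u'}$ is bounded by one, so

$$
\mathbb E[h_uh_{u'}]=\mathbb E\,\Phi(a+e)-\mathbb E\,\Phi(a)=o(1).
$$

The excluded pairs $(u,u')$ form a fraction at most $d/M$ of all pairs. Hence $\mathbb E\bar h^2\le d/M+o(1)$, and so $\mathbb E|\bar h|\le\sqrt{d/M}+o(1)$. Summing over the $R$ values and the at most $m$ conditionally independent coordinates proves the lemma. ∎

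## E Proof of Theorem 3.3

### E.1 Lower bound

By Proposition 3.1, we may assume that $k$ is large and $K\le\sqrt k$. Put

$$
n=\bigl\lfloor c_0\min\{k^{2/3},k/K\}\bigr\rfloor,\qquad\lambda=n/k,
$$

with $c_0$ a small constant. Then $n\to\infty$ and $\lambda\to0$ as $k\to\infty$. We show that no $K$-label test with $N\le n$ is reliable.

**Step 1: The instances.** We use heavy and light symbols as in the two-sample lower bounds of [6, 18], but with continuously distributed heavy masses. Independently for each symbol $x$:

- With probability $\lambda$, it is *heavy*, and $q_x=q'_x=w_x$, where $w_x$ is Gamma with shape $3$ and rate $1$.
- Otherwise it is *light*, with $q_x=\lambda$ and with $q'_x$ uniform on $\{0,2\lambda\}$.

Let $Q$ and $Q'$ be the normalizations of $q$ and $q'$. By Chebyshev's inequality, with probability $1-o(1)$ both vectors have heavy mass $(3+o(1))n$ and light mass $(1+o(1))n$.

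Consider the light symbols with $q'_x=0$ together with the heavy symbols among the first $7k/12$. This set has $Q$-mass $9/16+o(1)$ and $Q'$-mass $7/16+o(1)$. So $(Q,Q')$ and $(Q',Q)$ lie in $\mathcal P_{\rm sep}(1/10)$ with probability $1-o(1)$. These pairs define scenarios $0$ and $1$, with the stream drawn from $Q$ in both.

Give the test independent Poisson counts $\mathbf n_x=(n_{x,0},n_{x,1})$. Their means are $(q_x,q'_x)$ in scenario $0$ and $(q'_x,q_x)$ in scenario $1$. With probability $1-o(1)$ both totals exceed $N$, and random subsampling produces $D$. We include that subsampling in the seed. It then suffices to compare the laws of

$$
\Bigl((\mathbf n_x)_x,\ \omega,\ \sum_xq_x\,g(x)\Bigr). \tag{3}
$$

**Step 2: Marking.** Let $\pi_t$ be the Poisson law with mean $t$, and put $\rho=(\pi_0+\pi_{2\lambda})/2$. A light symbol has count law $\ell_0=\pi_\lambda\otimes\rho$ in scenario $0$ and $\ell_1=\rho\otimes\pi_\lambda$ in scenario $1$. A heavy symbol has count law

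$$
h(j,j')=\frac{(j+j'+2)!}{2\cdot3^{j+j'+3}\,j!\,j'!}.
$$

Given counts $(j,j')$, its weight is Gamma with shape $j+j'+3$ and rate $3$.

For $\lambda\le1/12$, we have $\pi_\lambda(j)\le6^{-j}/j!$ and $|\rho(j)-\pi_\lambda(j)|\le C\lambda^26^{-j}/j!$. To check the second bound, note that the difference is at most $\lambda^2$ for $j\le1$ and at most $(2\lambda)^j/j!$ for $j\ge2$. It follows that

$$
|\ell_0-\ell_1|(j,j')\le C\lambda^2\,2^{-j-j'}h(j,j'). \tag{4}
$$

In scenario $i$, *mark* a light symbol with probability $(\ell_i-\ell_{1-i})_+/\ell_i$, evaluated at its counts. Define a modified scenario by replacing $q_x=\lambda$, for each marked $x$, with a fresh weight $w_x$ from the conditional Gamma law above. The counts are left unchanged.

**Step 3: The modified scenarios are close.** Consider the law of one pair $(\mathbf n_x,q_x)$. Its unmarked light part is the same in both modified scenarios. The remaining part gives the counts mass $\lambda h+e_i$, where $e_i=(1-\lambda)(\ell_i-\ell_{1-i})_+$. On that part, the conditional law of $q_x$ does not depend on $i$.

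By (4), the $\chi^2$-divergence is at most

$$
\sum_{j,j'}\frac{(e_0-e_1)^2}{\lambda h}\le C\lambda^3 .
$$

Relative entropy is at most $\chi^2$ and adds over the symbols. By Pinsker's inequality, the modified versions of (3) are within total variation $C\sqrt{k\lambda^3}$.

**Step 4: Each scenario is close to its modification.** Condition on the counts, the seed, and the set $S$ of symbols that are heavy or marked. This fixes $g$. Let $J\subseteq S$ be the marked set. By (4), the symbols of $S$ belong to $J$ independently, with probabilities at most $C\lambda2^{-n_{x,0}-n_{x,1}}$. The weights $(w_x)_{x\in S}$ are independent of one another and of $J$.

The modification adds $\sum_{x\in S}y_xg(x)$ to the last entry of (3), where $y_x=(w_x-\lambda)\mathbf 1\{x\in J\}$. The $y_x$ are independent and satisfy $|\mathbb Ey_x|\le C\lambda$ and $\mathbb Ey_x^2\le C\lambda$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the row space of the matrix with columns $g(x)$, $x\in S$. Then $\operatorname{tr}\Pi\le K$, and $\sum_xy_xg(x)$ depends only on $\Pi y$. Writing $T=\Pi_{JJ}$ for the principal submatrix, we get

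$$
\mathbb E\,y^\top\Pi y\le C(\lambda K+\lambda^2|S|),\qquad\mathbb P(\operatorname{tr}T>1/2)\le C\lambda K. \tag{5}
$$

Suppose $\operatorname{tr}T\le1/2$, so that $0\preceq T\preceq\frac12\mathrm{Id}$. Extend vectors on $J$ by zero, and set

$$
v=(\mathrm{Id}-T)^{-1}y_J,\qquad z=\Pi v-Tv .
$$

Then $z$ vanishes on $J$, and $\Pi z=\Pi(v-Tv)=\Pi y$. Since $z$ is the restriction of $\Pi v$ to $S\setminus J$,

$$
\|z\|^2\le v^\top Tv\le4\,y^\top\Pi y .
$$

Given $J$ and $w_J$, the modification therefore has the same effect on (3) as shifting the heavy weights $w_{S\setminus J}$ by $z$.

A Gamma density $f$ with shape $\beta\ge3$ and rate $3$ has location Fisher information $9/(\beta-2)\le9$. Hence $\|\sqrt f-\sqrt{f(\cdot-t)}\|_2^2\le9t^2/4$. By subadditivity of squared Hellinger distance, the shift costs at most $\frac32\|z\|$ in total variation. Averaging with (5) and $\mathbb E|S|\le C\lambda k$ bounds the distance between a scenario and its modification by

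$$
C\Bigl(\lambda K+\sqrt{\lambda K+k\lambda^3}\Bigr).
$$

Finally, $\lambda K\le c_0$ and $k\lambda^3\le c_0^3$. For small $c_0$ and large $k$, Steps 3 and 4 put the two views within distance $1/4$. Reliability would require distance at least $1/3-o(1)$. ∎

### E.2 Upper bound

**Two labels.** This case follows from [4]. Apply Fact A.3 with $n=\lceil C_1k^{2/3}\rceil$. For large $C_1$, the gap $P_1(S)-P_0(S)$ exceeds $100/\sqrt n$. Estimate both probabilities from $n$ further offline samples each. Then use the classifier $\mathbf 1_S$, and compare the label frequency over $n$ stream samples with the midpoint of the estimates. By Chebyshev's inequality this is reliable, so $N_2=O(k^{2/3})$.

By monotonicity in $K$, it remains to prove $N_K=O(k/K)$ for $K_0\le K\le\sqrt k$, where $K_0$ is a large constant. Put $n=\lceil C_1k/K\rceil$ and $p=K/(200n)\le1$. We choose $C_1$ large and then $K_0$ larger, so that $n\le k$.

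**Step 1: Flattening and subsampling.** Following [18], take $n$ offline samples from each distribution, and split each symbol seen $j$ times into $j+1$ equally likely copies. The classifier applies this random splitting to the stream as well.

The new alphabet has at most $3k$ symbols, and total variation is unchanged. We keep the names $P_0,P_1,Q$ for the split distributions. Since $\mathbb E[1/(1+\mathrm{Bin}(n,t))]\le1/(nt)$, we have $\mathbb E\|P_i\|_2^2\le1/n$.

Include each new symbol in a set $S$ independently with probability $p$. Put $\epsilon_x=P_1(x)-P_0(x)$ and $b_x=Q(x)+1/k$. Given the splitting, $\sum_S|\epsilon_x|$ has mean at least $2p\Delta$, and its conditional variance has expectation at most $2p/n$. By Chebyshev's and Markov's inequalities, with probability at least $0.98$,

$$
\sum_{x\in S}|\epsilon_x|\ge p\Delta,\qquad\sum_{x\in S}b_x\le400p .
$$

On this event, $|S|\le400pk$. By Cauchy–Schwarz, we also have $\chi:=\sum_S\epsilon_x^2/b_x\ge p\Delta^2/400$.

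**Step 2: The statistic.** From fresh offline data, take independent counts $n_{x,i}\sim\mathrm{Poisson}(nP_i(x))$. With probability at least $0.99$, this uses at most $2n$ samples from each distribution. Define a statistic of the type used in [20]:

$$
Z_i=\sum_{x\in S}\frac{(n_{x,i}-nQ(x))^2-n_{x,i}}{b_x}.
$$

If $W$ is Poisson with mean $\mu$, then $(W-t)^2-W$ has mean $(\mu-t)^2$ and variance $2\mu^2+4\mu(\mu-t)^2$. So when $Q=P_\theta$, we have $\mathbb EZ_\theta=0$ and $\mathbb EZ_{1-\theta}=n^2\chi$. Using $P_i(x)\le b_x+|\epsilon_x|$ and $b_x\ge1/k$,

$$
\operatorname{Var}Z_i\le4\bigl(n^2|S|+n^2k\chi+n^3\chi+n^3\sqrt k\,\chi^{3/2}\bigr).
$$

On the event from Step 1, this gives

$$
\frac{\operatorname{Var}Z_i}{(n^2\chi)^2}\le C\Bigl(\frac k{nK}+\frac1K+\sqrt{\frac k{nK}}\Bigr).
$$

The right side is small when $C_1$ and $K_0$ are large. With conditional probability at least $0.99$, we then have $Z_{1-\theta}-Z_\theta\ge n^2\chi/2>1$.

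**Step 3: The classifier.** A symbol with $n_{x,0}=n_{x,1}=0$ cancels from $Z_0-Z_1$. The expected number of other symbols in $S$ is at most $2np=K/100$, so there are fewer than $K$ of them with probability at least $0.99$. Give each its own label, and give all remaining symbols one common label.

Given the offline data, $Z_0-Z_1$ is now a known continuous function of the label law $gQ$. Read enough labels to estimate it to within $1$ with probability $0.99$, and stop exactly when the estimate is positive. Each error probability is below $0.1$, and the test uses $3n=O(k/K)$ offline samples per hypothesis. ∎
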